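# Peak errors of second-order consensus on bounded-degree graphs: the cost of algebraic connectivity and the choice of protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** For double-integrator agents on a connected undirected graph, the $\mathcal L_2$ gain favours the relative velocity protocol over the absolute one when the algebraic connectivity $\lambda_2$ exceeds $1$. We ask which protocol is preferable when the disturbance is only bounded and the error of the worst agent is measured. We consider unweighted graphs with $n$ vertices, a fixed degree bound $d\ge3$, and fixed position and velocity gains $\alpha,\beta>0$. On every such graph, the peak-to-peak gain of the relative velocity protocol is at least $cn^{c\sqrt{\lambda_2}}$, where $c=c(\alpha,\beta,d)>0$. It therefore grows polynomially on all bounded-degree expanders, where the $\mathcal L_2$ gain stays bounded. For $d\ge6$, the exponent is optimal up to a factor of order $\log(1/\lambda_2)$ for small $\lambda_2$. If $\beta^2/\alpha>2(d-2)^2/d$, the absolute velocity protocol has the smaller peak gain on every sufficiently large graph. On near-Ramanujan $d$-regular graphs, which include random regular graphs, we find the exact growth exponents of both protocols. They cross at a unique gain ratio for each $d\ge4$. This ratio increases with $d$ and equals $2d-10+o(1)$.

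**Keywords:** Multi-agent systems; Second-order consensus; Peak-to-peak gain; Expander graphs; Protocol selection

## 1. Introduction

Two standard protocols bring a multi-agent system (MAS) of double integrators to consensus. In the absolute velocity protocol [1], each agent damps its own velocity. In the relative velocity protocol [2], it damps the velocity differences to its neighbours. Both converge on every connected undirected graph [3,4], so the choice between them is a question of performance.

Wang, Zhou, Zhang, Liu and Zheng [5] settled this question for the $\mathcal L_2$ gain from the disturbance to the consensus error. For all tunable gains, the absolute protocol is at least as good if $\lambda_2<1$, and the relative protocol is at least as good if $\lambda_2>1$. Both improve as $\lambda_2$ increases. They also suggested that the choice is related to network density. The protocols have been compared in the $H_2$ norm on lattices [6] and directed graphs [7], and by their stability on hierarchical graphs [8]. A uniform lower bound on $\lambda_2$ also avoids the stability obstruction for higher-order consensus found in [9].

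The $\mathcal L_2$ gain sums squared errors over time and over agents. It does not give a size-independent bound on the error of one agent when all agents are persistently disturbed. This is the reason for studying maximum norms in large networks [10,11]. It leads to the following question: *does the selection rule of [5], and the advice to increase $\lambda_2$, remain valid for the peak error?*

The closest results we know concern vehicle strings. Disturbances can be amplified along a string of double integrators [12]. Herman, Martinec, Hurák and Šebek [13] showed that a uniform lower bound on the Fiedler eigenvalue of an asymmetric platoon forces exponential growth of its $H_\infty$ norm; see also [14]. The radial part of the Laplacian of a regular tree is such an asymmetric chain. This suggests that undirected graphs can hide a string instability which the $\mathcal L_2$ gain does not detect. A general graph, however, has no radial reduction, and waves arriving along different paths may cancel. We handle these cancellations with subharmonic estimates for the resolvent, without assumptions on girth or symmetry.

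For connected unweighted graphs, a fixed degree bound $d\ge3$ and fixed gains, we prove the following.

1) The relative protocol has peak gain at least $c\max\{\lambda_2^{-3/2},n^{c\sqrt{\lambda_2}}\}$. Graphs of maximum degree six attain the exponent $\sqrt{\lambda_2}$ up to a logarithmic factor. Butterfly graphs, which expand poorly, have peak gain $O(\log^5n)$.

2) If $\beta^2/\alpha>2(d-2)^2/d$, the absolute protocol is better on all large graphs, by a factor of at least $c\log n/(\log\log n)^2$.

3) On near-Ramanujan graphs, we determine both growth exponents for all gains. The resulting selection rule is a threshold in the degree. For these graphs and this performance measure, it supports the density intuition of [5].

Section 2 states the problem, and Section 3 contains the results and proofs. Section 4 gives examples, and Section 5 concludes.

**Notations:** $\mathbf j$ is the imaginary unit, and we write $\zeta=\xi+\mathbf j\eta$. The vectors $\mathbf 1$, $\mathbf 1_Y$ and $e_o$ are the all-ones vector and the indicators of a set $Y$ and a vertex $o$. Put $\Phi=I-\frac1n\mathbf 1\mathbf 1^\top$. The norm $\|X\|$ is the maximum absolute row sum, so $\|\Phi\|\le2$. Positive constants $c,C$ may change from line to line and depend only on $\alpha,\beta,d$.

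## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Throughout, $\mathcal G$ is a connected, simple, unweighted, undirected graph with $n\ge2$ vertices and maximum degree at most $d$, where $d\ge3$. Put $q=d-1$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2d$ and orthonormal eigenvectors $\phi_k$. The matrix $A=dI-L$ is nonnegative and has row sums $d$.

For a function $f$ defined at $\lambda_2,\dots,\lambda_n$, write $f(L)\Phi=\sum_{k\ge2}f(\lambda_k)\phi_k\phi_k^\top$. Then

$$\max_{k\ge2}|f(\lambda_k)|\le\|f(L)\Phi\|\le\sqrt n\max_{k\ge2}|f(\lambda_k)|.\tag{1}$$

The reduced resolvent $R(\zeta)=(L-\zeta I)^{-1}\Phi$ is analytic outside $\{\lambda_2,\dots,\lambda_n\}$. We will use the fact that $\log\|F\|$ is subharmonic for an analytic matrix function $F$.

**Definition 1.** A sequence of $d$-regular graphs with $n\to\infty$ is *near-Ramanujan* if $\max_{k\ge2}|d-\lambda_k|\le2\sqrt q+o(1)$.

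**Lemma 1** ([15]). *Fix $d\ge3$ and $\varepsilon>0$. A uniformly random $d$-regular graph satisfies $\max_{k\ge2}|d-\lambda_k|\le2\sqrt q+\varepsilon$ with probability tending to one as $n\to\infty$ with $dn$ even.*

For $\alpha,\beta>0$, define

$$\tau=\frac{\beta^2}{\alpha},\qquad p_1(s,\zeta)=s^2+\beta s+\alpha\zeta,\qquad p_2(s,\zeta)=s^2+(\alpha+\beta s)\zeta .$$

**Lemma 2** (Hurwitz criterion; see [3,4]). *Both roots of $p_i(\cdot,\zeta)$ have negative real part if and only if $\zeta\in S_i$, where*

$$S_1=\{\zeta:\eta^2<\tau\xi\},\qquad S_2=\{\zeta:\eta^2<\tau\xi|\zeta|^2\}.$$

### 2.2. Problem statement

Consider the MAS $\dot x=v$, $\dot v=u+\omega$ in $\mathbb R^n$, with zero initial state and disturbance $\omega$. The absolute and relative velocity protocols are, respectively,

$$u=-\alpha Lx-\beta v\qquad\text{and}\qquad u=-\alpha Lx-\beta Lv.$$

We index them by $i=1$ and $i=2$. As in [5], the consensus error is $y=(\Phi x,\Phi v)$.

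**Definition 2.** The *peak gain* $\gamma_i$ is the supremum of $\sup_t\max_k|y_k(t)|$ under protocol $i$, over all measurable disturbances with $|\omega_k(t)|\le1$ for all $k$ and $t$.

Let $g_i(t,\zeta)$ be the inverse Laplace transform of $1/p_i(s,\zeta)$. It is entire in $\zeta$. The impulse response from $\omega$ to $y$ consists of $g_i(t,L)\Phi$ and $\dot g_i(t,L)\Phi$. The peak gain is the largest row sum of the $L_1$ norms of its entries. Hence

$$\max_k\sum_l\int_0^\infty\big|[g_i(t,L)\Phi]_{kl}\big|\,dt\le\gamma_i\le\int_0^\infty\big(\|g_i(t,L)\Phi\|+\|\dot g_i(t,L)\Phi\|\big)\,dt.\tag{2}$$

Our aim is to compare $\gamma_1$ and $\gamma_2$ as the network grows, with $\alpha,\beta,d$ fixed.

## 3. Main results

We begin with two lemmas. The first bounds the resolvent outside the stability regions.

**Lemma 3.** *If $\zeta\notin S_i$ and $|\zeta|\le4d$, then $\|R(\zeta)\|\le C\gamma_i$. Moreover, $\gamma_i\ge c/\lambda_2$ and $\gamma_2\ge c\lambda_2^{-3/2}$. In particular, $\gamma_i\ge c$.*

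**Proof.** By (2), $\|p_i(s,L)^{-1}\Phi\|\le\gamma_i$ whenever $\operatorname{Re}s\ge0$. By Lemma 2, $p_i(\cdot,\zeta)$ has a root $s$ with $\operatorname{Re}s\ge0$, and $|s|\le C$. For this root,

$$p_1(s,\lambda)=\alpha(\lambda-\zeta)\quad(i=1),\qquad p_2(s,\lambda)=(\alpha+\beta s)(\lambda-\zeta)\quad(i=2).$$

This proves the first claim. Taking $\zeta=0$ and using (1) gives $\gamma_i\ge c/\lambda_2$. Finally, $|p_2(\mathbf j\sqrt{\alpha\lambda_2},\lambda_2)|=\beta\sqrt\alpha\,\lambda_2^{3/2}$, and (1) applies again. ∎

The second lemma uses the classical expansion in non-backtracking walks. The map

$$\Lambda(z)=d-z-q/z$$

parametrizes the ellipses that bound the $\ell^p$ spectra of the regular tree [16,17]. Define $U_0=I$, $U_1=A$ and $U_{k+1}=U_kA-qU_{k-1}$.

**Lemma 4.** *The entries of $U_k$ are nonnegative integers, and each row sums to $1+q+\dots+q^k\le2q^k$. For $0<|z|<1$,*

$$(L-\Lambda(z)I)^{-1}=\sum_{k\ge0}(z/q)^{k+1}U_k.\tag{3}$$

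*If $f$ is entire and $f(\Lambda(z))=\sum_{k\in\mathbb Z}\hat f_kz^{-k}$, then $\|f(L)\|\le3\sum_k|\hat f_k|$.*

**Proof.** Add $d-d'$ loops at each vertex of degree $d'$. Count each loop as one arc that is its own reverse. Let $N_k$ count walks of length $k$ in which no arc is followed by its reverse. Then

$$N_0=I,\quad N_1=A,\quad N_1A=N_2+dI,\quad N_kA=N_{k+1}+qN_{k-1}\quad(k\ge2).$$

It follows that $U_k=N_k+N_{k-2}+\cdots$. The rows of $N_k$ sum to $q^k+q^{k-1}$ for $k\ge1$, which proves the first claim. The recurrence for $U_k$ gives (3).

A circle $|z|=r<1$ is mapped by $\Lambda$ to a clockwise ellipse around $[0,2d]$. Since $\Lambda'(z)=q/z^2-1$, Cauchy's formula and (3) give

$$f(L)=\sum_{k\ge0}q^{-k-1}\big(q\hat f_k-\hat f_{k+2}\big)U_k.$$

The last claim follows from $\|U_k\|\le2q^k$ and $q\ge2$. ∎

### 3.1. Peak gain of the absolute velocity protocol

Put $\bar\tau_d=2(d-2)^2/d$. Above this gain ratio, the absolute protocol is controlled by first-order consensus. The proof uses the Fourier method for maximum-norm stability of difference schemes [18].

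**Theorem 1.** *If $\tau>\bar\tau_d$, then*

$$\gamma_1\le C\int_0^\infty\|e^{-tL}\Phi\|\,dt\le\frac{C\log n}{\lambda_2}.\tag{4}$$

**Proof.** For $|\theta|\le\pi$, put

$$\zeta_\theta=\Lambda(e^{\mathbf j\theta})=d(1-\cos\theta)+\mathbf j(d-2)\sin\theta .$$

For $\theta\ne0$, this point has $\eta^2/\xi=(d-2)^2(1+\cos\theta)/d<\tau$, so $\zeta_\theta\in S_1$.

The functions $g_1,\dot g_1$ form the second column of $e^{tM(\zeta)}$, where $M(\zeta)=\begin{bmatrix}0&1\\-\alpha\zeta&-\beta\end{bmatrix}$. Near $\zeta=0$, one eigenvalue of $M$ is close to $-\beta$. The other is $-\frac\alpha\beta(\zeta+\zeta^2/\tau)+O(\zeta^3)$, and at $\zeta_\theta$ its real part is

$$-\frac\alpha\beta\Big(\frac d2-\frac{(d-2)^2}{\tau}\Big)\theta^2+O(|\theta|^3).$$

The bracket is positive. We can therefore fix $\theta_0,\varepsilon>0$ so that $M_\theta=M(\zeta_\theta)+\varepsilon\zeta_\theta I$ has two properties.

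- It is Hurwitz for $\theta_0\le|\theta|\le\pi$.
- For $|\theta|\le\theta_0$, it has two simple eigenvalues. One has real part at most $-\beta/2$. The other, $\mu(\theta)$, satisfies $\operatorname{Re}\mu\le-c\theta^2$ and $\mu'(\theta)=\mathbf j\nu+O(\theta)$, with $\nu$ real.

Let $F_t(\theta)$ be any entry of $e^{-\mathbf j\lfloor\nu t\rfloor\theta}e^{tM_\theta}$. Then

$$|F_t(\theta)|\le Ce^{-ct\theta^2},\qquad|F_t'(\theta)|\le C(1+t|\theta|)e^{-ct\theta^2}.$$

For $|\theta|\le\theta_0$, this follows from the spectral decomposition of $M_\theta$. For the other $\theta$, it follows from uniform exponential stability and Duhamel's formula. Thus $\|F_t\|_{L_2}\le C(1+t)^{-1/4}$ and $\|F_t'\|_{L_2}\le C(1+t)^{1/4}$.

Split the Fourier series of $F_t$ at $K=\lceil\sqrt{1+t}\,\rceil$. By Cauchy–Schwarz and Parseval, the moduli of its coefficients sum to at most

$$C\big(K^{1/2}\|F_t\|_{L_2}+K^{-1/2}\|F_t'\|_{L_2}\big)\le C.$$

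The factor $e^{-\mathbf j\lfloor\nu t\rfloor\theta}$ only shifts these coefficients. Lemma 4 therefore gives $\|g_1(t,L)e^{\varepsilon tL}\|\le C$, so

$$\|g_1(t,L)\Phi\|\le C\|e^{-\varepsilon tL}\Phi\|.$$

The same holds for $\dot g_1$, and (2) gives the first inequality in (4). The second follows from $\|e^{-tL}\Phi\|\le\min\{2,\sqrt ne^{-\lambda_2t}\}$. ∎

Theorem 5 will show that $\bar\tau_d$ cannot be lowered.

### 3.2. Peak gain of the relative velocity protocol

The region $S_2$ has a cusp at the origin for every $\tau$. This is the source of the next bound.

**Theorem 2.** *For all $\alpha,\beta>0$ and every connected graph of maximum degree at most $d$,*

$$\gamma_2\ge c\max\big\{\lambda_2^{-3/2},\ n^{c\sqrt{\lambda_2}}\big\}.\tag{5}$$

*Consequently, $\gamma_2\ge cn^c$ whenever $\lambda_2\ge1$, and $\gamma_2\ge c(\log n/\log\log n)^3$ for all such graphs with $n\ge3$.*

**Proof.** The first bound is in Lemma 3. For the second, fix a vertex $o$ and put $k=\lfloor\log_d(n/2)\rfloor$. Let $Y$ be the set of vertices at distance at least $k$ from $o$. Fewer than $d^k$ vertices lie outside $Y$, so $|Y|\ge n/2$. Define

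$$H(\zeta)=\frac{|Y|}{n}-\zeta\,e_o^\top R(\zeta)\mathbf 1_Y,\qquad\rho=\min\{1,(2\tau)^{-1/2}\}.$$

Then $H(0)\ge1/2$. Away from the spectrum, $H(\zeta)=-\zeta e_o^\top(L-\zeta I)^{-1}\mathbf 1_Y$. We estimate $H$ on a small circle around $0$.

(I) *$H$ is small to the left of the origin.*

We have $e_o^\top A^l\mathbf 1_Y=0$ for $l<k$. If $\operatorname{Re}\zeta\le-\rho^2/8$ and $|\zeta|\le4$, the Neumann series gives

$$|H(\zeta)|\le4\sum_{l\ge k}\frac{d^l}{(d+\rho^2/8)^{l+1}}\le Cn^{-\sigma},\qquad\sigma=\log_d\Big(1+\frac{\rho^2}{8d}\Big).\tag{6}$$

Choose $\delta_0\in(0,\rho/2]$ so that $2^{-\rho/\delta}\le\sigma\delta/4$ for all $0<\delta\le\delta_0$. Set

$$\delta=\min\{\delta_0,\sqrt{\lambda_2}/2\}.$$

Since $\lambda_2\le2d$, we have $\delta\ge c\sqrt{\lambda_2}$.

(II) *A bound on two thirds of the circle $|\zeta|=\delta^2$.*

Let $w=|w|e^{\mathbf j\psi}$ lie in the disc $|w-\rho|\le\rho$, so that $|w|\le2\rho\cos\psi$. We claim that $-w^2\notin S_2$. Otherwise $w\ne0$ and

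$$\sin^22\psi<-\tau|w|^2\cos2\psi .$$

This forces $\cos2\psi<0$, that is, $\sin^2\psi>1/2$. It also gives $\sin^2\psi<\tau\rho^2\le1/2$, a contradiction.

By Lemma 3, $H(-w^2)$ is analytic and bounded by $C\gamma_2$ on this disc. On the smaller disc $|w-\rho|\le\rho/2$, we have $|\psi|\le\pi/6$ and $|w|\ge\rho/2$. Hence $\operatorname{Re}w^2\ge\rho^2/8$ there, and (6) applies.

If $|w|=\delta$ and $|\psi|\le\pi/3$, then $\rho/2\le|w-\rho|\le\rho-\delta/4$. Hadamard's three circles theorem gives the inner circle the weight $\log_2(\rho/|w-\rho|)\ge\delta/4$. Therefore

$$|H(\zeta)|\le C\gamma_2n^{-\sigma\delta/4}\qquad\big(|\zeta|=\delta^2,\ |\arg(-\zeta)|\le2\pi/3\big).\tag{7}$$

(III) *A bound across the cusp.*

Put $p=\rho/\delta\ge2$. If $\zeta\in S_2$ and $|\zeta|\le2\delta^2$, then $\operatorname{Re}\zeta>0$ and $\sin^2(\arg\zeta)<2\tau\delta^2\le p^{-2}$. Hence $|\arg\zeta|<\pi/(3p)$. On the sector

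$$|\zeta|\le2\delta^2,\qquad|\arg\zeta|\le\pi/(3p),$$

consider the function

$$R(\zeta)\exp\big(-(\zeta/(2\delta^2))^p\log n\big).$$

It is analytic inside the sector and continuous up to the boundary. The straight sides lie outside $S_2$, and the exponential has modulus at most $1$ there. On the arc, the exponential has modulus at most $n^{-1/2}$, while (1) and $2\delta^2\le\lambda_2/2$ give $\|R\|\le2\sqrt n/\lambda_2$.

By Lemma 3, the norm of the function is at most $C\gamma_2$ on the whole boundary. The maximum principle gives the same bound inside. Using Lemma 3 outside the sector, we obtain

$$\|R(\zeta)\|\le C\gamma_2n^{2^{-p}}\le C\gamma_2n^{\sigma\delta/4}\qquad(|\zeta|\le\delta^2).\tag{8}$$

(IV) *The mean value inequality.*

Average $\log|H|$ over $|\zeta|=\delta^2$. Use (7) on two thirds of the circle and (8) on the rest. This gives

$$\log\tfrac12\le\log(C\gamma_2)+\Big(-\frac23+\frac13\Big)\frac{\sigma\delta}{4}\log n.$$

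Thus

$$n^{\sigma\delta/12}\le C\gamma_2,\tag{9}$$

which proves (5).

For the last assertion, use the second term of (5) if $c\sqrt{\lambda_2}\log n\ge3\log\log n$, and the first term otherwise. ∎

The next theorem shows that polynomial growth is not caused by the degree bound alone, and that the exponent in (5) is nearly optimal. The character decomposition in its proof is the one used for lamplighter graphs [19].

**Theorem 3.** *Let $\alpha,\beta>0$.*

1) *For every $N\ge1$, the butterfly graph with $n=(N+1)2^N$ vertices has maximum degree at most four and $\gamma_2\le C\log^5n$.*

2) *For every sufficiently small $\varepsilon>0$, there are arbitrarily large graphs of maximum degree six with*

$$\lambda_2\ge\varepsilon,\qquad\gamma_2\le Cn^{C\sqrt\varepsilon\log(1/\varepsilon)}.$$

**Proof.** Let $\mathcal B$ be a connected graph of maximum degree at most three. Give each edge $e$ a nonzero label $a_e\in\mathbb F_2^N$. Define $\mathcal G$ on $V(\mathcal B)\times\mathbb F_2^N$ by joining $(v,b)$ to $(w,b)$ and $(w,b+a_e)$ for each edge $e=vw$.

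Say that $\chi\in\mathbb F_2^N$ *cuts* $e$ if $\chi\cdot a_e=1$. Let $\Pi_\chi$ be the orthogonal projection onto the character $b\mapsto(-1)^{\chi\cdot b}$. Then $L=\sum_\chi J_\chi\otimes\Pi_\chi$, where

$$x^\top J_\chi x=2\sum_{vw\text{ uncut}}(x_v-x_w)^2+2\sum_{vw\text{ cut}}(x_v^2+x_w^2).\tag{10}$$

Let $M_e$ be the operator averaging over $b$ and $b+a_e$. It projects onto the characters that do not cut $e$, and $\|M_e\|=\|I-M_e\|=1$.

Fix $o\in V(\mathcal B)$. Suppose that the characters are partitioned into classes with the following properties.

- Each class is defined by prescribing some edges to be cut and some to be uncut.
- Within a class, the component of $o$ in the uncut subgraph is constant.

The sum of $\Pi_\chi$ over a class is a product of factors $M_e$ and $I-M_e$, so it has norm at most $1$. For any function $f$, the row $e_o^\top f(J_\chi)$ is constant within a class. Hence every row $(o,b)$ of $f(L)$ has absolute sum at most

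$$\sum_{\text{classes}}\|e_o^\top f(J_\chi)\|.\tag{11}$$

We apply this with $f(0)=0$, and with $f=g_2(t,\cdot)$ or $f=\dot g_2(t,\cdot)$ on $(0,12]$. In both cases,

$$|f(\lambda)|\le C\lambda^{-1/2}e^{-c\lambda t}.\tag{12}$$

For small $\lambda$, this follows from $g_2=e^{-\beta\lambda t/2}\sin(\Omega t)/\Omega$, where $\Omega^2=\alpha\lambda(1-\tau\lambda/4)$. On the remaining compact interval, it follows from uniform exponential stability.

(I) *Proof of 1).*

The butterfly arises when $\mathcal B$ is a path with $N$ edges labelled by the standard basis. By (10), it is connected. Classify characters by the nearest cut edge, if any, on each side of $o$. There are at most $(N+1)^2$ classes.

The block of $J_\chi$ containing $o$ is twice a second-difference matrix on $m\le N+1$ points, with Dirichlet or Neumann ends. Its normalized eigenvectors are sampled sinusoids with entries $O(m^{-1/2})$. Its $k$th positive eigenvalue $\mu_k$ is at least $ck^2/N^2$. Each term of (11) is therefore at most $C\sum_k|f(\mu_k)|$. By (2) and (12),

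$$\gamma_2\le CN^2\sum_{k\ge1}(N/k)^3\le CN^5.$$

(II) *Proof of 2).*

By Lemma 1, there are cubic graphs $\mathcal B_0$ with an arbitrarily large number $P\ge6$ of edges and with algebraic connectivity at least $1/10$. Obtain $\mathcal B$ by replacing each edge with a path of $\ell\ge5$ edges. It has at most $\ell P$ vertices.

Put $N=\lfloor\ell P/4\rfloor$ and choose the nonzero labels independently and uniformly. A fixed $\chi\ne0$ leaves a given edge uncut with probability less than $1/2$. It therefore leaves at least half of the paths entirely uncut with probability at most $2^{P-\ell P/2}$. Since $N+P-\ell P/2<0$, we can fix labels for which every $\chi\ne0$ cuts at least half of the paths.

We next bound $\lambda_2$. Let $Q$ be the form (10), and let $Q_\pi$ be the contribution of a path $\pi$. Two values of $x$ on $\pi$ differ by at most $\sqrt{\ell Q_\pi}$. If $\bar x$ is the mean of $x$ over $V(\mathcal B_0)$, it follows that

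$$\sum_{v\in V(\mathcal B_0)}(x_v-\bar x)^2\le10\ell Q,\qquad\sum_\pi\max_{v\in\pi}(x_v-\bar x)^2\le62\ell Q.\tag{13}$$

Thus $\sum_{v\in V(\mathcal B)}(x_v-\bar x)^2\le C\ell^2Q$. For $\chi=0$, this gives a spectral gap of at least $c\ell^{-2}$.

For $\chi\ne0$, choose an endpoint $v_\pi$ of a cut edge on each cut path. By (10), $\sum x_{v_\pi}^2\le Q$. Together with (13), this gives $P\bar x^2\le C\ell Q$, and hence $x^\top x\le C\ell^2Q$. Therefore $\mathcal G$ is connected and $\lambda_2\ge c_0\ell^{-2}$, with $c_0>0$ absolute.

Finally, split the path containing $o$ at $o$ if $o$ is an interior vertex. Classify characters by the first and last cut edges, if any, of each of the at most $P+1$ paths. There are at most $\ell^{2P+2}$ classes. By (12), each term of (11) is at most $C\sqrt{\ell P}\,\ell e^{-ct/\ell^2}$. Since $n\ge2^{\ell P/4}$,

$$\gamma_2\le C\ell^{2P+5}\sqrt{\ell P}\le C\ell^{4P}\le Cn^{16(\log_2\ell)/\ell}.$$

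Take $\ell=\lfloor\sqrt{c_0/\varepsilon}\rfloor$. ∎

**Remark 1.** Adding links can greatly increase the peak gain. Add to a large butterfly the edges of a near-Ramanujan $6$-regular graph on the same vertices. The union has maximum degree at most ten and $\lambda_2\ge6-2\sqrt5-o(1)>1$. Its $\mathcal L_2$ gain is bounded by [5], but $\gamma_2$ rises from $O(\log^5n)$ to at least $cn^c$.

### 3.3. Protocol selection for a smaller peak error

Above the ratio $\bar\tau_d$, the selection on large graphs does not depend on the topology.

**Theorem 4.** *If $\tau>\bar\tau_d$, then every connected graph of maximum degree at most $d$ satisfies*

$$\gamma_1\le C\gamma_2^{2/3}\log(2+\gamma_2).\tag{14}$$

*In particular, $\gamma_2/\gamma_1\ge c\log n/(\log\log n)^2$ for all $n\ge n_0(\alpha,\beta,d)$.*

**Proof.** By (8) and (9), $\|R(\zeta)\|\le C\gamma_2^4$ for $|\zeta|\le\delta^2$. We claim that this bound also holds on the boundary of the rectangle

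$$\delta^2/2\le\xi\le3d,\qquad|\eta|\le2d.$$

On its left side, $\tau\xi\le1/16$. A point of $S_2$ on that side thus has $\eta^2<|\zeta|^2/16$, which gives $|\zeta|\le\delta^2$. Lemma 3 covers the rest of that side. On the other three sides, $|\zeta-d|\ge2d$, and the Neumann series gives $\|R\|\le2/d$. This proves the claim.

The rectangle encloses $\lambda_2,\dots,\lambda_n$. By Cauchy's formula,

$$\|e^{-tL}\Phi\|\le\min\{2,\ C\gamma_2^4e^{-\delta^2t/2}\}.$$

Theorem 1 now gives $\gamma_1\le C\lambda_2^{-1}\log(2+\gamma_2)$. Since $\lambda_2^{-1}\le C\gamma_2^{2/3}$ by Lemma 3, (14) follows. The last assertion follows from Theorem 2, because $s^{1/3}/\log(2+s)$ is increasing for large $s$. ∎

**Remark 2.** The exponent $2/3$ cannot be lowered. On a path, $\gamma_1\ge cn^2$ by Lemma 3. The single-block estimate in the proof of Theorem 3 gives $\gamma_2\le Cn^3$.

We now allow all gains and consider near-Ramanujan graphs. For $1<r<\sqrt q$, let $\mathcal E_r=\Lambda(\{|z|=r\})$. This ellipse has centre $d$ and semi-axes $a=q/r+r$ and $b=q/r-r$. It lies in the open right half-plane. Define

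$$\tau_1(r)=\max_{\mathcal E_r}\frac{\eta^2}{\xi},\qquad\tau_2(r)=\max_{\mathcal E_r}\frac{\eta^2}{\xi|\zeta|^2}.$$

These functions are continuous, and $\mathcal E_r\subset S_i$ if and only if $\tau>\tau_i(r)$. We also use the parameter $h=\sqrt{d^2-a^2}$, which increases with $r$ from $0$ to $d-2$.

**Lemma 5.** *We have*

$$\tau_1=\frac{2\big((d-2)^2-h^2\big)}{d+h}.\tag{15}$$

*The ratio $m=\tau_1/\tau_2$ is strictly increasing in $h$ and tends to $0$ as $h\to0$. Consequently, $\tau_1$ decreases strictly from $\bar\tau_d$ to $0$, and $\tau_2$ decreases strictly from $\infty$ to $0$.*

**Proof.** On $\mathcal E_r$, we have $\eta^2=(b/a)^2(2d\xi-\xi^2-h^2)$, and $b^2=(d-2)^2-h^2$. Put $\xi=hw$ and

$$\varphi=\frac{2d\xi-\xi^2-h^2}{2(d-h)\xi}=1-\frac{h}{d-h}\,\frac{(w-1)^2}{2w}.$$

Then $\eta^2/\xi=2b^2\varphi/(d+h)$. The maximum is attained at $w=1$, which proves (15). Since $|\zeta|^2=\xi^2+\tau_1\varphi\xi$,

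$$m=\min_{w>0,\ \varphi>0}\Psi,\qquad\Psi=\frac{h^2w^2}{\varphi}+\tau_1hw.\tag{16}$$

For fixed $w$, the function $\varphi$ is nonincreasing in $h$. Also $\partial_h\tau_1=-(4h+\tau_1)/(d+h)$. Hence

$$\partial_h\Psi\ge\frac{2\xi^2}{h\varphi}+\xi\Big(\frac{\tau_1}{h}-\frac{4h+\tau_1}{d+h}\Big)>\frac{2\xi}{h}\Big(\frac\xi\varphi-\frac{2h^2}{d+h}\Big)\ge0.$$

The last inequality follows from $2d\xi-h^2\le d^2\xi^2/h^2$. The admissible set of $w$ shrinks as $h$ grows, so $m$ is strictly increasing. Finally, $w=1$ gives $m\le h^2+\tau_1h$, which tends to $0$ with $h$. ∎

Let $r_i$ be the solution of $\tau_i(r)=\tau$, with $r_1=1$ when $\tau\ge\bar\tau_d$. Put $\kappa_i=\log_qr_i$. Then $0\le\kappa_1<1/2$ and $0<\kappa_2<1/2$. For $\tau<\bar\tau_d$, (15) gives

$$r_1=\frac{\sqrt{d^2-h^2}-\sqrt{(d-2)^2-h^2}}{2},\qquad h=\frac{\sqrt{\tau^2-8d\tau+16(d-2)^2}-\tau}{4}.$$

**Theorem 5.** *For all $\alpha,\beta>0$ and every near-Ramanujan sequence of $d$-regular graphs,*

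$$\gamma_1=n^{\kappa_1+o(1)},\qquad\gamma_2=n^{\kappa_2+o(1)}.$$

**Proof.** (I) *The resolvent on circles.*

For $l\ge2$, let $z_1,z_2$ be the roots of $z^2-(d-\lambda_l)z+q$. Their moduli are at most some $\varrho=\sqrt q+o(1)$, uniformly in $l$. The corresponding eigenvalue of $U_k$ is $\sum_{s=0}^kz_1^sz_2^{k-s}$. Hence

$$\|U_k\Phi\|\le\min\{4q^k,\ \sqrt n\,(k+1)\varrho^k\}.$$

By (3) and analytic continuation,

$$F(z):=\sum_{k\ge0}(z/q)^{k+1}U_k\Phi=R(\Lambda(z))\qquad(0<|z|<q/\varrho).$$

Split this series at $k=\lceil\log_qn\rceil$, the cutoff time of the non-backtracking walk [20]. Use the first bound on $\|U_k\Phi\|$ up to this index and the second beyond it. Uniformly on compact subsets of $1<|z|<\sqrt q$, we obtain

$$\|F(z)\|\le n^{\log_q|z|+o(1)}.\tag{17}$$

For $k=\lfloor\log_q(n/4)\rfloor$, Lemma 4 shows that each row of $U_k$ has at least $n/2$ zero entries. At those positions, the entries of $U_k\Phi$ have modulus at least $q^k/n$. Thus $\|U_k\Phi\|\ge q^k/2$. For fixed $r\in(1,\sqrt q)$ and large $n$, Cauchy's coefficient estimate gives

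$$\max_{|z|=r}\|F(z)\|\ge cn^{\log_qr}.\tag{18}$$

(II) *The upper bound.*

Fix $r\in(r_i,\sqrt q)$. The ellipse $\mathcal E_r$ is a compact subset of $S_i$, so $g_i$ and $\dot g_i$ decay exponentially in $t$, uniformly on it. For large $n$, it encloses $\lambda_2,\dots,\lambda_n$. Cauchy's formula, (17) and (2) give $\gamma_i\le n^{\log_qr+o(1)}$. Let $r\downarrow r_i$.

(III) *The lower bound.*

If $r_i=1$, use $\gamma_i\ge c$. Otherwise fix $r\in(1,r_i)$. The maximum in (18) might be attained where $\Lambda(z)\in S_i$, so we must transfer it to the complement.

Since $\tau_i(r)>\tau$, there are arbitrarily small closed discs $B$, centred on $|z|=r$, with $\Lambda(B)\cap S_i=\emptyset$. Choose a closed annulus $D\subset\{1<|z|<\sqrt q\}$, centred at $0$, with $B$ in its interior. The function

$$V_n(z)=\log_n\|F(z)\|-\log_q|z|$$

is subharmonic near $D$. By (17), $V_n\le\varepsilon_n$ on $D$, where $0\le\varepsilon_n\to0$.

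Let $W$ be continuous on $D$, equal to $1$ on $B$, equal to $0$ on $\partial D$, and harmonic elsewhere. Its minimum $W_0$ on $|z|=r$ is positive and independent of $n$.

Suppose that $\max_BV_n\le-\varepsilon$ along a subsequence, for some $\varepsilon>0$. The maximum principle gives $V_n\le\varepsilon_n-\varepsilon W$ on $D$. Hence $\max_{|z|=r}V_n\le\varepsilon_n-\varepsilon W_0$, which contradicts (18).

Therefore $\max_BV_n\ge-o(1)$. Lemma 3 now gives

$$\liminf\log_n\gamma_i\ge\min_{z\in B}\log_q|z|.$$

Shrink $B$, and then let $r\uparrow r_i$. ∎

It remains to compare the exponents.

**Theorem 6.** *There are numbers $0=\tau_3^*<\tau_4^*<\tau_5^*<\cdots$, with $\tau_d^*<\bar\tau_d$, such that the following hold on every near-Ramanujan sequence of $d$-regular graphs.*

1) *If $\beta^2/\alpha>\tau_d^*$, then $\kappa_1<\kappa_2$. The absolute protocol is better by a positive power of $n$.*

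2) *If $\beta^2/\alpha<\tau_d^*$, then $\kappa_2<\kappa_1$. The relative protocol is better by a positive power of $n$.*

*Moreover, $\tau_d^*=2d-10+o(1)$ as $d\to\infty$.*

**Proof.** If $\tau\ge\bar\tau_d$, then $\kappa_1=0<\kappa_2$. Otherwise, let $h$ correspond to $r_1$. Then $\tau_2(r_1)=\tau/m(h)$. Since $\tau_2$ is strictly decreasing, $\kappa_1-\kappa_2$ has the sign of $m(h)-1$.

(I) *Existence and uniqueness of the threshold.*

As $h\to d-2$,

$$\frac1m\longrightarrow\max_{|\xi-d|\le2\sqrt q}\frac{\varphi_0(\xi)}{\xi^2},\qquad\varphi_0(\xi)=\frac{2d\xi-\xi^2-(d-2)^2}{4\xi}\le1.$$

For $d=3$, the quotient exceeds $1$ at $\xi=1/2$. Thus $m<1$ throughout, and we set $\tau_3^*=0$.

For $d=4$, use the tangent bounds $4\xi^3\ge\frac{27}4\xi-\frac{27}8$ and $\xi^2\ge\frac54\xi-\frac{25}{64}$, valid for $\xi\ge0$. They give $4\xi^3+\xi^2-8\xi+4\ge\frac{15}{64}$, so the maximum is less than $1$.

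For $d\ge5$, we have $\xi\ge d-2\sqrt q\ge1$, and $\varphi_0$ vanishes at the left endpoint. The maximum is again less than $1$.

By Lemma 5, for each $d\ge4$ there is a unique $h^*$ with $m(h^*)=1$. Let $\tau_d^*$ be the value of (15) at $h^*$. Statements 1) and 2) follow from Lemma 5 and Theorem 5.

(II) *Monotonicity in $d$.*

Fix $\tau=\tau_d^*$ with $d\ge4$. The equation $\tau_1=\tau$ reads

$$\tau(1+h/d)=2d\big((1-2/d)^2-(h/d)^2\big).$$

When $d$ is replaced by $d+1$, both $h/d$ and $h$ increase. For fixed $w$, the function $\varphi$ does not increase, and $\Psi$ strictly increases. By (16), $m$ becomes larger than $1$. Hence $\tau_d^*<\tau_{d+1}^*$.

(III) *Large $d$.*

Fix $h>0$ and let $d\to\infty$. Then $\tau_1\sim2d$ and $\xi\ge d-a\ge h^2/(2d)$, so $\liminf m\ge h^2$. The choice $\xi=(1+\varepsilon)h^2/(2d)$ gives $\varphi\to\varepsilon/(1+\varepsilon)$ and $\Psi\to(1+\varepsilon)h^2$. Thus $m(h)\to h^2$, and monotonicity in $h$ gives $h^*\to1$. By (15),

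$$\tau_d^*=2(d-h^*)-\frac{8(d-1)}{d+h^*}=2d-10+o(1).\qquad∎$$

## 4. Examples

We evaluate the results on near-Ramanujan graphs. By the Alon–Boppana bound [21], these satisfy $\lambda_2\to d-2\sqrt q$. Both $\mathcal L_2$ gains therefore stay bounded.

**Cubic graphs with $\alpha=\beta=1$.** Here $\tau=1>\bar\tau_3=2/3$, so $\gamma_1=O(\log n)$. The point $(2+\mathbf j)/10$ lies on the boundary of $S_2$ and on $\mathcal E_r$ with $r\approx1.200>2^{1/4}$. Hence $\gamma_2\ge n^{1/4}$ for large $n$.

**$6$-regular graphs with $\alpha=\beta=6$.** Here $\lambda_2\to6-2\sqrt5>1$, so the $\mathcal L_2$ rule selects the relative protocol. However, $\tau=6>\bar\tau_6=16/3$, so $\gamma_1=O(\log n)$. The point $(2+4\mathbf j)/15$ lies on the boundary of $S_2$ and on $\mathcal E_r$ with $r\approx1.031$. This gives $\kappa_2>0.018$, and the peak gain selects the absolute protocol. With such a small exponent, the reversal may require a very large network.

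**$4$-regular graphs with $\beta^2/\alpha<\tau_4^*$.** Here $\lambda_2\to4-2\sqrt3<1$, so the $\mathcal L_2$ rule selects the absolute protocol. By Theorem 6, the peak gain selects the relative one. The two criteria can therefore disagree in either direction.

## 5. Conclusion

On large bounded-degree graphs with fixed gains, the condition $\lambda_2>1$ favours the relative velocity protocol in the $\mathcal L_2$ sense, but forces its peak gain to grow polynomially. For $\beta^2/\alpha>2(d-2)^2/d$, the absolute protocol has the smaller peak gain on all sufficiently large graphs. On near-Ramanujan graphs, the exact exponents decide the selection at every gain ratio except $\tau_d^*$.

We have not given a selection rule for general graphs when $\beta^2/\alpha\le\bar\tau_d$. A logarithmic factor also remains between the exponents in Theorems 2 and 3. Finally, for $d\ge4$ and the butterfly sizes, the smallest possible $\gamma_2$ lies between $c(\log n/\log\log n)^3$ and $C\log^5n$. Its exact order is open.

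## References

[1] G. Xie, L. Wang, Consensus control for a class of networks of dynamic agents, Int. J. Robust Nonlinear Control 17 (2007).

[2] W. Ren, E. Atkins, Distributed multi-vehicle coordinated control via local information exchange, Int. J. Robust Nonlinear Control 17 (2007).

[3] J. Zhu, Y.-P. Tian, J. Kuang, On the general consensus protocol of multi-agent systems with double-integrator dynamics, Linear Algebra Appl. 431 (2009).

[4] W. Yu, G. Chen, M. Cao, Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems, Automatica 46 (2010).

[5] J. Wang, L. Zhou, D. Zhang, J. Liu, Y. Zheng, Protocol selection for second-order consensus against disturbance, arXiv:2212.05240.

[6] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, arXiv:1112.4011.

[7] H. G. Oral, E. Mallada, D. F. Gayme, Performance of single and double-integrator networks over directed graphs, arXiv:1911.00791.

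[8] J. Wang et al., Scalable second-order consensus of hierarchical groups, arXiv:2404.00625.

[9] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.

[10] A. Feintuch, B. Francis, Infinite chains of kinematic points, Automatica 48 (2012).

[11] B. Besselink, S. Knorn, Scalable input-to-state stability for performance analysis of large-scale networks, IEEE Control Syst. Lett. 2 (2018).

[12] P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Trans. Automat. Control 49 (2004).

[13] I. Herman, D. Martinec, Z. Hurák, M. Šebek, Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon, arXiv:1409.4605.

[14] D. Martinec, I. Herman, M. Šebek, On the necessity of symmetric positional coupling for string stability, arXiv:1603.06970.

[15] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).

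[16] A. Figà-Talamanca, C. Nebbia, Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees, Cambridge University Press, 1991.

[17] A. Kamber, $L^p$ expander graphs, arXiv:1609.04433.

[18] V. Thomée, Stability of difference schemes in the maximum-norm, J. Differential Equations 1 (1965).

[19] F. Lehner, M. Neuhauser, W. Woess, On the spectrum of lamplighter groups and percolation clusters, Math. Ann. 342 (2008).

[20] E. Lubetzky, Y. Peres, Cutoff on all Ramanujan graphs, Geom. Funct. Anal. 26 (2016).

[21] A. Nilli, On the second eigenvalue of a graph, Discrete Math. 91 (1991).
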